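# A Short Proof of Logarithmic Regret against Half the Optimum for $Crowd^2$

Claude

*Autonomous unpublished manuscript*

***Abstract*—The $Crowd^2$ mechanism of Chen *et al.* learns to dispatch the tasks of many platforms to workers of limited capacity. Its main theorem asserts an explicit logarithmic regret bound against the optimal welfare. That statement is false as printed, so we correct it and give a short proof of the corrected form. Suppose that rewards are i.i.d. in a bounded positive interval and that each task fits on each worker. Then the unchanged algorithm has $\mathcal O(\log T)$ regret against half the optimum. The proof needs one telescoping sum and one variance estimate, and no reward gap. Our coefficient of $\log T$ is half the published one, while our additive constant can be exponentially larger. The published bound holds against half the optimum once the exploration length passes an explicit threshold that does not depend on the unknown means. Two counterexamples show that both corrections are forced: no fraction above one half is attainable, and at the published exploration length the published constants fail even against one half.**

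## I. Introduction

Crowdsourcing platforms that share a pool of workers must learn which worker suits which task while respecting every worker's capacity. Chen *et al.* [1] proposed $Crowd^2$ for this purpose. It repeatedly samples all platform–worker pairs, builds a mapping by solving one knapsack problem per worker, and uses that mapping for an exponentially growing period. For $N$ platforms and $M$ workers, Theorem 1 of [1] asserts that the regret against the optimal mapping is at most

$$B(T)=(T_{\rm explore}+M)Nu^{\max}\log_2(T+2)+8N^2Mu^{\max}. \tag{1}$$

Anyone who tries to simplify its proof meets three difficulties.

First, the mapping routine is only 2-approximate. It can settle on a poor mapping even with perfect estimates, and the regret is then linear. Hence the printed theorem has no proof, and its benchmark must be lowered.

Second, the published argument needs accurate estimates to reproduce the mapping computed from the true means [1, Lemma 2]. The gap used there separates individual platforms, whereas a knapsack compares sets of platforms. That lemma is false as well.

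Third, the approximation ratio alone does not replace the lemma. It leaves a per-slot loss of the size of the estimation error, which shrinks far more slowly than the exploitation periods grow.

Earlier analyses that we know of do not settle the matter for this algorithm. Some [2], [8], [9] obtain logarithmic regret through reward gaps. Others [10], [11] avoid gaps but study different learners.

In this paper, we observe that the mapping routine always beats half the optimum by a fixed surplus. Once the expected estimation error falls below the surplus, exploitation has no positive regret against half the optimum. We therefore never need to know which mapping is selected. Table I compares the two arguments.

TABLE I. INGREDIENTS OF THE TWO ARGUMENTS

| Step | Argument of [1] | Theorem 1 below |
|---|---|---|
| Estimation | Hoeffding's inequality and a union bound | Variance of a sample mean |
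| Stability of the mapping | Three gaps and a contradiction argument | Not needed |
| Approximation | Induction on matrix decompositions | Telescoping sum |

For i.i.d. rewards in a bounded positive interval, with each task fitting on each worker, this gives $\mathcal O(\log T)$ regret against half the optimum. It gives (1) itself against that benchmark when exploration is long enough (Theorem 1). We then record a margin hypothesis under which the original argument is valid (Theorem 2). Finally, we show that neither the factor $1/2$ nor a change of constants can be avoided in general (Propositions 1 and 2).

## II. System Model

### A. Motivating Case Study

Take two platforms of demand 1 and two workers of capacity 1. For $h\ge4$, let the rewards be deterministic and equal to

$$u=\begin{pmatrix}h+2&h+1\\ h&1\end{pmatrix}, \tag{2}$$

with one row per platform. In $Crowd^2$, the workers choose in turn the tasks that most increase the current welfare. Worker 1 takes platform 1. Worker 2 would lose 1 by taking over platform 1, so it takes platform 2. The welfare is $h+3$, whereas the opposite mapping earns $2h+1$. The ratio tends to $1/2$, and no amount of learning changes it.

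### B. System Settings and Models

**Platforms and Workers.** Platform $n\in\{1,\dots,N\}$ has demand $c_n>0$, and worker $m\in\{1,\dots,M\}$ has capacity $C_m$. Put

$$N_{\min}=\left\lfloor\frac{\min_m C_m}{\max_n c_n}\right\rfloor,\qquad N_{\max}=\frac{\max_m C_m}{\min_n c_n}.$$

We assume throughout that each task fits on each worker, that is, $N_{\min}\ge1$. The exploration schedule of [1] needs this too, and it uses $N_{\min}$ as an integer, which is why we take the floor.

**Rewards.** As in problem $\mathbb P_1$ of [1], the reward matrices are i.i.d. over time slots. Entry $(n,m)$ has mean $u_{n,m}$ and lies in $[u^{\min},u^{\max}]$, where $u^{\min}>0$. We write $D=u^{\max}-u^{\min}$. An unserved platform earns 0. The accuracy and energy formulas behind these rewards play no role in the regret analysis of [1] or in ours.

**Mappings.** A mapping $X$ sends each platform $n$ to a worker $X_n$ or leaves it unassigned. It is feasible if it exceeds no capacity. For a matrix $v$, let $v(X)=\sum_n v_{n,X_n}$, summed over the assigned platforms.

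### C. Problem Formulation

Let $\mathrm{OPT}$ be the maximum of $u(X)$ over feasible mappings, and let $W_t$ be the total reward in slot $t$. The regret against an $\alpha$ fraction of the optimum is

$$\mathcal R_\alpha(T)=\alpha T\cdot\mathrm{OPT}-\sum_{t=1}^T\mathbb E[W_t]. \tag{3}$$

The printed claim is $\mathcal R_1(T)\le B(T)$. All our results also hold if the optimum must serve every platform, as in [1]. That requirement can only lower $\mathrm{OPT}$, and the comparison mappings in our counterexamples serve every platform.

## III. Decentralized Online Algorithm

We restate the two algorithms of [1] in the form used below.

### A. Dispatch with Multi-agent Bandit

**Alg. 1** takes an exploration length $T_{\rm explore}\ge N_{\min}M$. Each epoch $\tau=1,2,\dots$ has three phases.

**Exploring.** For $T_{\rm explore}$ slots, the platforms follow a fixed round robin. It samples each pair $(n,m)$ exactly $N_{\min}$ times in every cycle of $N_{\min}M$ slots. In one epoch, each pair therefore receives at least

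$$\ell=N_{\min}\left\lfloor\frac{T_{\rm explore}}{N_{\min}M}\right\rfloor\ \ge\ \frac{T_{\rm explore}}M-N_{\min} \tag{4}$$

samples. The estimate $\tilde u^\tau_{n,m}$ is the average of all exploration samples of that pair so far.

**Mapping and Exploiting.** In $M$ slots, Alg. 2 computes $\Pi^\tau=\Pi(\tilde u^\tau)$. The platforms then follow $\Pi^\tau$ for $2^\tau$ slots.

### B. Mapping upon Multi-Knapsack Problem

**Alg. 2** takes a matrix $v$. Initially each platform $n$ is unassigned and has current value $p_n=0$. For $m=1,\dots,M$:

1. Worker $m$ chooses a set $S$ that maximizes $\sum_{n\in S}(v_{n,m}-p_n)$ subject to $\sum_{n\in S}c_n\le C_m$. Any fixed rule may break ties.
2. Each $n\in S$ moves to worker $m$, and $p_n$ becomes $v_{n,m}$.

The final mapping $\Pi(v)$ is feasible, since a worker can only lose tasks after its turn. We call $v_{n,m}-p_n$ the *improvement* of $n$ at $m$.

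### C. Published Exploration Length

Call $u_{n,m}$ and the numbers $u_{n,m}-u_{n,m'}$, $m'\ne m$, the *increments* of platform $n$ at worker $m$. The gap $\delta_{\min}$ of [1] is the least distance between increments of two different platforms at the same worker. For $N\ge2$ and $\delta_{\min}>0$, the length chosen in [1] is

$$T_\delta=\left\lceil\frac{25N_{\max}^2D^2M}{2\delta_{\min}^2}\right\rceil. \tag{5}$$

Since $\delta_{\min}\le D$ and $1\le N_{\min}\le N_{\max}$, we have $T_\delta\ge N_{\min}M$. So this length is an admissible input.

## IV. Performance Analysis

Lemma 1 produces the surplus, Lemma 2 compares it with the estimation error, and Theorem 1 counts the slots that remain. All statements are under the assumptions of Section II-B.

**Lemma 1** (Mapping Surplus)**.** *If every entry of $v$ is at least $u^{\min}$, then every feasible mapping $X$ satisfies*

$$2v(\Pi(v))\ge v(X)+u^{\min}.$$

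*Proof.* Appendix A telescopes the workers' gains. □

**Lemma 2** (Expected Welfare)**.** *We have $\mathbb E[u(\Pi^\tau)]\ge\mathrm{OPT}/2$ in every epoch $\tau\ge\kappa$, where*

$$\kappa=\frac{N^2MD^2}{(u^{\min})^2\,\ell}.$$

*Proof.* Appendix B takes expectations in Lemma 1. □

**Theorem 1** (Logarithmic Regret against Half the Optimum)**.** *For every $T_{\rm explore}\ge N_{\min}M$, including $T_\delta$, and every $T\ge1$, Alg. 1 satisfies*

$$\mathcal R_{1/2}(T)\le\tfrac12(T_{\rm explore}+M)Nu^{\max}\log_2(T+2)+2^{\kappa}Nu^{\max}=\mathcal O(\log T). \tag{6}$$

*In particular, $\mathcal R_{1/2}(T)\le B(T)$ whenever $2^\kappa\le8NM$. This holds if*

$$T_{\rm explore}\ge N_{\min}M+\frac{N^2M^2D^2}{3(u^{\min})^2}. \tag{7}$$

*Proof.* Appendix C counts the slots not covered by Lemma 2. □

The next statement is not needed for Theorem 1. It preserves what the argument of [1] gives when the separation asserted in its Appendix C is made a hypothesis. We claim no novelty for its probabilistic part.

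**Theorem 2** (Published Constants under a Margin)**.** *Let $T_{\rm explore}=T_\delta$. Suppose that, when Alg. 2 runs on $u$, each worker's best set beats every other feasible set by at least $\delta_{\min}$. Then*

$$T\,u(\Pi(u))-\sum_{t=1}^T\mathbb E[W_t]\le B(T).$$

*Hence $\mathcal R_{1/2}(T)\le B(T)$. If $\Pi(u)$ is also optimal, then $\mathcal R_1(T)\le B(T)$.*

*Proof.* Appendix D follows [1] and uses Hoeffding's inequality. □

**Remarks.** Theorem 1 allows ties, including $\delta_{\min}=0$. Unlike (5), the threshold (7) can be computed without knowing the means. The proof does rely on $u^{\min}>0$, which is part of the model of [1].

The same proof handles a changing population of at most $N$ platforms. Suppose that changes occur at predetermined epoch boundaries, that $T_{\rm explore}$ is fixed, and that each present pair receives at least $\ell$ samples per epoch. Compare each slot with half the current optimum. If the last arrival is at the start of epoch $\tau'$, then in epoch $\tau\ge\tau'$ every present pair has at least $(\tau-\tau'+1)\ell$ samples. Thus the inequality in (6) holds with $2^{\kappa+\tau'-1}$ in place of $2^\kappa$. This is $\mathcal O(\log T)$ if platforms only leave, and $\mathcal O(T^\xi)$ if $\tau'\le\xi\log_2T$ with $0<\xi<1$.

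## V. Counterexamples and Result Analysis

Theorem 1 departs from the printed claim in its benchmark and in its additive constant. Both departures are necessary in the model of Section II-B.

### A. The Benchmark

**Proposition 1** (One Half Is Best Possible)**.** *For every $\alpha>1/2$, there is a deterministic instance with $N=M=2$ and $\delta_{\min}=2$ on which Alg. 1 has $\mathcal R_\alpha(T)=\Omega(T)$, for every fixed admissible exploration length.*

*Proof.* Appendix E uses the instance (2). □

The case $\alpha=1$ refutes Theorem 1 of [1].

### B. The Additive Constant

**Proposition 2** (Failure of the Published Constants)**.** *For every sufficiently large integer $J$, there is an instance with*

$$N=6J+1,\quad M=4J+1,\quad N_{\max}=5,\quad \delta_{\min}=u^{\min}=1,\quad u^{\max}=9J^6$$

*on which the following holds. If $T_{\rm explore}=T_\delta$ and $T$ is the last slot of epoch $J$, then $\mathcal R_{1/2}(T)\ge2^J$, while $B(T)$ is bounded by a polynomial in $J$.*

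*Proof.* Appendix F builds a chain of nearly tied knapsacks. □

At the published exploration length, some exponentially large additive term is therefore unavoidable. We do not claim that the exponent $\kappa$ is optimal. Since $u(\Pi(u))\ge\mathrm{OPT}/2$, the same instance shows that the margin hypothesis cannot be dropped from Theorem 2.

## VI. Related Work

We group the closest work by the part of the argument it concerns.

### A. Decentralized Dispatch with Bandits

Bistritz and Leshem [3] used epochs with exponentially growing exploitation phases for multi-player bandits. Wang *et al.* [2] combined such epochs with the same knapsack mapping for edge offloading. For heterogeneous demands, they measured regret against half the optimum and stated a logarithmic bound. For homogeneous demands with unknown gaps, they lengthened exploration over time, and their bound has an exponential additive term like ours.

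These are the closest predecessors of [1] that we know of. The corrected benchmark is that of [2] and is not our proposal.

### B. Greedy Generalized Assignment

Alg. 2 and its ratio of 2 are due to Cohen *et al.* [4]. Charging an optimal allocation to the greedy gains is the standard analysis of greedy submodular allocation, as in Fisher *et al.* [5] and Lehmann *et al.* [6].

Lemma 1 uses this familiar charging. Our addition is to keep one uncharged term, which yields the surplus.

### C. Bandits with Approximation Oracles

Kakade *et al.* [7] studied regret against a fraction of the optimum. Kong *et al.* [8] and Perrault [9] proved gap-dependent logarithmic bounds for Thompson sampling with greedy and related oracles. Nie *et al.* [10] obtained $\tilde{\mathcal O}(T^{2/3})$ regret from offline algorithms that tolerate errors. Quinn and Aggarwal [11, Corollary 4.6 and Theorem 8.3] obtained bounded or logarithmic regret when the target factor is strictly below the achievable one.

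The principle that slack absorbs estimation error is thus known. We show that Alg. 2 has additive slack at exactly its worst-case factor, and that this suffices for Alg. 1 as it stands. Bounding an expected maximum by a sum of variances, as in Lemma 2, is also classical; see Aven [12].

## VII. Conclusion

The regret theorem of $Crowd^2$ is false against the optimum, and its constants can fail even against half the optimum. For i.i.d. rewards in a bounded positive interval and tasks that fit on every worker, logarithmic regret against half the optimum does hold. It follows from a fixed surplus in the mapping routine and the variance of a sample mean.

## Appendix

Parts A–C form the complete proof of Theorem 1.

### A. Proof of Lemma 1

*Proof.* Write $\Pi=\Pi(v)$. Let $p_n^m$ be the value of $p_n$ after worker $m$'s turn, with $p_n^0=0$. An optimal set contains no negative improvement, so $p_n^m$ is nondecreasing in $m$. Worker $m$'s optimal gain is $g_m=\sum_n(p_n^m-p_n^{m-1})$, and these gains telescope:

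$$\sum_m g_m=\sum_np_n^M=v(\Pi).$$

Worker $m$ could have chosen the set $\{n:X_n=m\}$. Therefore

$$\sum_{n:X_n=m}v_{n,m}\le g_m+\sum_{n:X_n=m}p_n^{m-1}. \tag{8}$$

If $X$ sends nobody to worker 1, summing (8) over $m\ge2$ gives $v(X)\le2v(\Pi)-g_1$. Here $g_1\ge u^{\min}$, because worker 1 could have chosen any single platform.

Otherwise, fix $k$ with $X_k=1$. Since $p_k^0=0$, summing (8) over all $m$ gives

$$v(X)\le v(\Pi)+\sum_{n\ne k}p_n^{M-1}=2v(\Pi)-\big(g_M+p_k^{M-1}\big).$$

Here $g_M+p_k^{M-1}\ge v_{k,M}\ge u^{\min}$, because worker $M$ could have chosen $\{k\}$. □

### B. Proof of Lemma 2

*Proof.* Put $v=\tilde u^\tau$. The sampling schedule is fixed, and a variable in an interval of length $D$ has variance at most $D^2/4$. Hence $v_{n,m}\ge u^{\min}$ has mean $u_{n,m}$ and variance at most $D^2/(4\tau\ell)$.

Whichever worker platform $n$ receives, its error is at most the Euclidean norm of row $n$ of $v-u$. By Jensen's inequality,

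$$\mathbb E[v(\Pi^\tau)-u(\Pi^\tau)]\le\sum_n\Big(\sum_m\mathbb E\big[(v_{n,m}-u_{n,m})^2\big]\Big)^{1/2}\le\frac{ND}2\sqrt{\frac M{\tau\ell}}\le\frac{u^{\min}}2,$$

where the last step uses $\tau\ge\kappa$. Now apply Lemma 1 with a fixed mapping $X$ that is optimal for $u$:

$$2\,\mathbb E[u(\Pi^\tau)]\ge2\,\mathbb E[v(\Pi^\tau)]-u^{\min}\ge\mathbb E[v(X)]=\mathrm{OPT}.\qquad\square$$

### C. Proof of Theorem 1

*Proof.* Rewards in an exploitation slot of epoch $\tau$ are independent of $\Pi^\tau$, so that slot has expected welfare $\mathbb E[u(\Pi^\tau)]$. By Lemma 2, it adds at most 0 to $\mathcal R_{1/2}(T)$ if $\tau\ge\kappa$. Every other slot adds at most $\mathrm{OPT}/2\le Nu^{\max}/2$.

If epoch $\tau$ has begun by slot $T$, then $T\ge1+\sum_{i=1}^{\tau-1}2^i=2^\tau-1$. So at most $(T_{\rm explore}+M)\log_2(T+2)$ slots are spent exploring or mapping. The epochs $\tau<\kappa$ contain at most $2^{\kappa+1}$ exploitation slots. This proves (6).

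Finally, (4) and (7) give $\kappa\le3$, and so $2^\kappa\le8NM$. □

### D. Proof of Theorem 2

*Proof.* Let $\varepsilon=\delta_{\min}/(4N_{\max})$, and suppose that all estimation errors are below $\varepsilon$ in absolute value. A feasible set has at most $N_{\max}$ members. If the runs on $u$ and $\tilde u^\tau$ agree before worker $m$, the gain of each feasible set differs between them by less than $2N_{\max}\varepsilon=\delta_{\min}/2$. By the margin hypothesis, they agree at worker $m$ too. Hence $\Pi^\tau=\Pi(u)$.

Hoeffding's inequality [13] states that the average of $L$ independent variables in an interval of length $D$ deviates from its mean by at least $\varepsilon$ with probability at most $2e^{-2L\varepsilon^2/D^2}$. From (4), (5) and $N_{\min}\le N_{\max}^2D^2/\delta_{\min}^2$, we get $\ell\ge8N_{\max}^2D^2/\delta_{\min}^2$. A union bound then gives

$$\Pr\big(\Pi^\tau\ne\Pi(u)\big)\le2NMe^{-\tau}.$$

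Against $u(\Pi(u))$, exploitation therefore costs at most

$$\sum_{\tau\ge1}2^\tau\cdot2NMe^{-\tau}\cdot Nu^{\max}=\frac{4N^2Mu^{\max}}{e-2}\le8N^2Mu^{\max}.$$

Each exploring or mapping slot counted in Appendix C costs at most $Nu^{\max}$. This gives $B(T)$. The bound on $\mathcal R_{1/2}$ follows from Lemma 1 with $v=u$. □

### E. Proof of Proposition 1

*Proof.* In (2), the distances defining $\delta_{\min}$ take the values $2,3,h-2,h-1,h,2h$, so $\delta_{\min}=2$. Choose $h\ge4$ with $\alpha(2h+1)>h+3$. The estimates are exact, so by Section II-A every exploitation slot adds the same positive amount to $\mathcal R_\alpha(T)$. The other $\mathcal O(\log T)$ slots each add at least $-Nu^{\max}$. □

### F. Proof of Proposition 2

*Proof.* We build an instance on which the surplus stays bounded, while $J$ independent estimation errors each cost order $1/\sqrt J$. Let $H=J^6$ and $\gamma=1/(640\sqrt J)$.

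**Platforms and Workers.** The platforms form groups $G_0,\dots,G_{4J}$, each of total demand 4.

- For even $i$, the group $G_i$ is one platform of demand 4. Write $G_0=\{o\}$ and $G_{4J}=\{z\}$.
- For odd $i<2J$, it has demands 3 and 1. Let $x_j$ be the platform of demand 1 in $G_{2j-1}$, for $1\le j\le J$.
- For odd $i>2J$, it has demands 2 and 2.

Workers $2J+1,\dots,3J$ have capacity 5. The others among the $M=4J+1$ workers have capacity 4. Thus $N_{\min}=1$ and $N_{\max}=5$.

**Rewards.** A platform $n\in G_i$ has base value $c_nH$ at worker $i$ if $i\ge1$, and $2c_nH$ at worker $i+1$ if $1\le i<4J$. Platform $o$ has base value $4H$ at worker 1. All other base values are 0.

Let $u_{n,m}$ be the base value plus a parameter $\theta_{n,m}\in[1,1+H/100]$, to be fixed below. Put $s_0=0$ and $s_i=\sum_{n\in G_i}u_{n,i}$ for $i\ge1$. Then overwrite some entries as follows.

(a) For each $1\le m\le4J$, reset one entry $u_{n,m}$ with $n\in G_{m-1}$ so that
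$$\sum_{n\in G_{m-1}}u_{n,m}=s_{m-1}+s_m-1/M.$$

(b) Set $u_{x_j,2J+j}=u_{x_j,2j-1}-\gamma$ for each $j$. Set $u_{z,M}=u_{z,M-1}$ and $u_{o,M}=1$.

The base values cancel in (a), so for large $J$ the reset entry stays within $H/25$ of its base value. The reward of each pair $(x_j,2J+j)$ is its mean plus or minus $H/2$, with independent fair signs. All other rewards are deterministic. Every reward lies in $[1,9H]$.

**The Gap.** Each distance defining $\delta_{\min}$ is $|f|$, where $f$ is a linear form in two rows of $u$. In terms of the parameters, $f$ is affine with integer coefficients on the $\theta_{n,m}$. Draw the parameters independently and uniformly. A nonconstant $f$ has $|f|<1$ with probability at most $200/H$, and there are $\mathcal O(N^2M^3)=\mathcal O(J^5)$ forms. For large $J$, we can therefore fix the parameters so that every nonconstant form has $|f|\ge1$.

A constant form must be a linear combination of the linear parts of the equations (a) and (b). Suppose it uses (a), and let $m$ be the largest index used.

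- For $n\in G_{m-1}$, the entry $u_{n,m}$ occurs in no other equation, so row $n$ appears in $f$.
- For $n\in G_m$, the coefficients of row $n$ have nonzero sum, because any equation (b) for that row has coefficient sum zero. So row $n$ appears too.

Then $f$ involves three rows, which is impossible. Hence $f$ uses only (b), which has at most one equation per row. The only two of these equations that share a worker are those of $z$ and $o$, and they give $|f|=1$. Thus $\delta_{\min}=1$.

**The Mapping.** We show by induction that worker $m\le4J$ takes exactly $G_m$, except that worker $2J+j$ may also take $x_j$. It does take $x_j$ whenever the estimated improvement of $x_j$ is positive.

Before turn $m$, the assigned platforms are those of $G_1,\dots,G_{m-1}$, and each has current value at least $H$. Those in $G_1,\dots,G_{m-2}$ have negative improvement, except possibly $x_j$ when $m=2J+j$. In that case all other candidates have even demand. They use at most 4 of the 5 units, so $x_j$ always fits beside them.

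What remains is a knapsack of capacity 4. Improvements are at most $c_nH+H/25$ on $G_{m-1}\cup G_m$, and at most $H/25$ elsewhere. The group $G_m$ gains $s_m\ge4H$, and $G_{m-1}$ gains $s_m-1/M$. Any other feasible set has at most four members and at most 3 units of demand from these two groups. It gains at most $3H+4H/25<4H$. This completes the induction.

At worker $M$, platform $o$ has improvement 1, platform $z$ has improvement 0, and all others are negative. Only one of $o$ and $z$ fits, so it takes $o$. Let $s=\sum_i s_i$, and let $Y_\tau$ be the number of platforms $x_j$ taken by their worker $2J+j$ in epoch $\tau$. Then

$$u(\Pi^\tau)=s+1-\gamma Y_\tau.$$

Sending $G_{m-1}$ to worker $m$ for every $m$ serves all platforms and earns $2s-4J/M\ge2s-1$. Therefore

$$\mathrm{OPT}/2-u(\Pi^\tau)\ge\gamma Y_\tau-3/2. \tag{9}$$

**The Regret.** By (5), the pair $(x_j,2J+j)$ has $L\le J\lceil T_\delta/M\rceil\le J(160H)^2$ samples in epoch $J$. The estimated improvement of $x_j$ is $-\gamma+HZ/(2L)$, where $Z$ is a sum of $L$ independent fair signs. We have $\mathbb E[Z^2]=L$ and $\mathbb E[Z^4]\le3L^2$.

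For $Q\ge0$ with finite positive second moment and $0<\lambda<1$, the Paley–Zygmund inequality states that

$$\Pr(Q>\lambda\,\mathbb EQ)\ge(1-\lambda)^2(\mathbb EQ)^2/\mathbb E[Q^2].$$

Taking $Q=Z^2$ and $\lambda=1/4$, and using symmetry, gives $\Pr(Z>\sqrt L/2)\ge3/32$. On that event $HZ/(2L)>H/(4\sqrt L)\ge\gamma$. Hence $\mathbb E[Y_J]\ge3J/32$.

Sum (9) over the exploitation slots, and bound the contribution of each other slot below by $-Nu^{\max}$. This gives

$$\mathcal R_{1/2}(T)\ge2^J\Big(\frac{3\sqrt J}{20480}-3\Big)-J(T_\delta+M)Nu^{\max}.$$

The last term is polynomial in $J$, so $\mathcal R_{1/2}(T)\ge2^J$ for large $J$. Since $\log_2(T+2)=\mathcal O(J)$, the quantity $B(T)$ is polynomially bounded. □

This instance also refutes Lemma 2 of [1] directly. Raising $u_{x_1,2J+1}$ by $2\gamma<\delta_{\min}/(5N_{\max})$ changes the output of Alg. 2.
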